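# Path-forcing constraints for multi-depot routing with split deliveries: A complete description and tight worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-leg path-forcing (PF) constraints of Gouveia, Leitner and Ruthmair are the strongest depot-consistency constraints in their model of the multi-depot split-delivery vehicle routing problem. They hold for each route separately, and they bound a linear combination of depot edges by a nonnegative combination of customer edges. We describe all inequalities with these two properties and determine how much of their strength the multi-leg constraints capture.

The whole class is the projection of a compact linear program and can be separated in polynomial time. In contrast, when the number of depots is unrestricted, multi-leg PF constraints are NP-hard to separate, even for integer candidate solutions, and have no equivalent compact formulation. With $p$ depots and $n$ customers, the largest factor by which a vector satisfying all multi-leg PF constraints can violate an inequality of the class is $\Theta(\min\{p,\log n\})$. For $n\ge 2^{p+3}$ it is exactly $p$, as it is for single-leg constraints. In that range, all inequalities of the class with integer coefficients bounded by $M$ still leave a factor of at least $p/(4+\log_2M)$. We also give metric instances with two depots on which one new inequality raises the linear programming bound from at most $3/4+o(1)$ times the optimum to the optimum.

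**Keywords:** vehicle routing, multi-depot, split-delivery, valid inequalities, extended formulations, worst-case analysis

## 1 Introduction

Edge-based models of multi-depot routing problems need constraints that bring each vehicle back to the depot it left. The chain barring constraints of Laporte et al. (1984) and the *path-elimination (PE)* constraints of Belenguer et al. (2011) do so by forbidding paths between two depots. Benavent and Martínez (2013) studied such inequalities for the polytope of the *multi-depot traveling salesman problem (MDTSP)*. For directed models, Bektaş et al. (2017) proposed constraints that require a return path instead, and Bektaş et al. (2020) compared compact formulations.

In the *multi-depot split-delivery vehicle routing problem (MDSDVRP)* of Gulczynski et al. (2011), vehicles of different depots may share a customer, so paths between depots cannot be forbidden. Gouveia et al. (2021) developed a hierarchy of inequalities for this setting. It consists of two-leg PE, multi-leg PE, single-leg *path-forcing (PF)* and multi-leg PF constraints. The last family implies the other three and is separated by solving an integer program. Recent work on the MDSDVRP and the MDTSP has addressed approximation algorithms, see, e.g., Zhao et al. (2026a,b).

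All members of this hierarchy are valid for the same reason: a route that uses certain depot edges must also use certain customer edges. We ask where this argument ends. *What are all the inequalities it can prove, and how far are the multi-leg PF constraints from implying them?* We are not aware of earlier work on this question. It concerns linear programming (LP) relaxations, and differs from the question of Gouveia et al. (2021) whether linear inequalities can exclude every depot-inconsistent integer solution.

The closest results come from multicommodity flow theory. If each depot has just two edges with positive values, and these values are equal, multi-leg PF constraints are the cut condition of a flow problem with one commodity per depot. Feasibility of such problems is characterized by metric inequalities (Iri, 1971; Onaga and Kakusho, 1971). The cut condition is exact on trees, and with $p$ commodities it is accurate up to a factor $O(\log p)$ (Linial et al., 1995; Aumann and Rabani, 1998). A logarithmic bound also holds for the multi-multiway cut problem with $p$ terminal groups (Avidor and Langberg, 2007). One might therefore expect a factor $O(\log p)$ for $p$ depots. We show that the factor is $p$, and that it is attained on a tree.

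An instance consists of depots $D$, customers $C$, depot edges $E_D=\{\{d,i\}\mid d\in D,i\in C\}$ and customer edges $E_C=\{\{i,j\}\mid i,j\in C,\ i\ne j\}$. The edge costs $c_e$ satisfy the triangle inequality. At most $K$ vehicles of capacity $Q$ must deliver the demands $q_i$ at minimum cost. Demands may be split, and every route ends at the depot where it began.

### 1.1 Scientific contribution and outline

We call the inequalities provable by the above argument *forcing inequalities* (Definition 1) and obtain the following results.

- A description of all forcing inequalities, with an equivalent compact formulation (Theorem 1).
- A subfamily that defines facets of the MDTSP polytope. On a family of MDSDVRP instances, one such inequality closes an LP gap of asymptotically at least 25% that remains after adding all constraints of Gouveia et al. (2021) (Theorems 2 and 3).
- The worst-case strength of multi-leg PF constraints within the class. It is determined exactly in terms of the number of depots, and up to a constant in terms of depots and customers together (Theorems 4 and 5).
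- A proof that describing the class can require coefficients exponential in the number of depots (Theorem 6).
- For an unrestricted number of depots, NP-hardness of separation and an exponential lower bound on equivalent formulations, for multi-leg PF and multi-leg PE constraints (Theorems 7 and 8).

Section 2 recalls the model, and Section 3 describes the forcing inequalities. Section 4 compares them with multi-leg PF constraints, and Section 5 treats complexity. Section 6 concludes. All theorems are proved in the appendix.

### 1.2 Notation

Let $p=|D|$, $n=|C|\ge2$, $E=E_D\cup E_C$ and $H_n=\sum_{k=1}^n1/k$. For $S\subseteq C$, we write $E(S)$ for the edges inside $S$ and $\delta(S)$ for the edges with exactly one end in $S$. The latter split into customer edges $\delta_C(S)$ and depot edges $\delta_D(S)$. The edges between depot $d$ and $S$ form $\delta(d,S)$. We use $x(F)=\sum_{e\in F}x_e$ and $a^+=\max\{a,0\}$.

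A *route* is a cycle $(d,i_1,\dots,i_k,d)$ through one depot and $k\ge2$ distinct customers. Single-customer routes are always named as such.

## 2 Basic model and known depot-consistency constraints

In the model of Gouveia et al. (2021), $x_e$ counts traversals of edge $e$ by routes, $y_i$ counts single-customer routes to $i$, and $z_i$ counts visits to node $i$. A single-customer route starts at a closest depot and costs $c_i=2\min_dc_{di}$. The set $N_{\mathrm L}(d)$ contains the customers for which this depot is $d$. The model minimizes $\sum_ec_ex_e+\sum_ic_iy_i$ subject to

$$
\begin{aligned}
&x(\delta(i))+2y_i=2z_i &&\forall i\in C &&\text{(1a)}\\
&x(\delta(d))+2y(N_{\mathrm L}(d))=2z_d,\quad z(D)\le K &&\forall d\in D &&\text{(1b)}\\
&x(E(S))\le|S|-1 &&\forall\,\emptyset\ne S\subseteq C &&\text{(1c)}\\
&x(\delta_D(i))+y_i\le z_i &&\forall i\in C &&\text{(1d)}\\
&y_i+x_{ij}\le\lceil q_i/Q\rceil &&\forall i\ne j\in C &&\text{(1e)}\\
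&x(E(S))\le z(S)-\lceil q(S)/Q\rceil &&\forall S\subseteq C &&\text{(1f)}\\
&x(E(S))\le z(S)-\frac{q(S)}Q-\sum_{i\in S:\,q_i<Q}\Big(1-\frac{q_i}Q\Big)y_i &&\forall S\subseteq C. &&\text{(1g)}
\end{aligned}
$$

All variables are nonnegative integers. For customers $i,j$, the bounds are $x_{ij}\le1$, $y_i\le\lceil q_i/Q\rceil\le z_i$ and $x_{di},z_i\le\min\{K,q_i\}$. We also regard their three inequalities for customers with $q_i\in\{Q-1,Q\}$ as part of (1). Only one of these applies to an instance below, namely $y_i+x(\delta_D(i))+z_i\ge2$ for $q_i=Q-1$.

The MDTSP model omits (1b), (1f), (1g) and these three inequalities. It sets $z_i$, all upper bounds and the right-hand side of (1e) to one.

A multi-leg PF constraint is specified by a nonempty set $S\subseteq C$, a set $D'\subseteq D$, and a customer $i(d)\in S$ for each $d\in D'$:

$$\sum_{d\in D'}\big(2x_{d,i(d)}-x(\delta(d,S))\big)\le x(\delta_C(S)).\tag{2}$$

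Single-leg PF constraints are the case $|D'|=1$. Given (1a), the family of multi-leg PE constraints is equivalent to the case $D'=D$. We define the *excess* of depot $d$ in $S$ as

$$\operatorname{ex}_d(S)=\Big(2\max_{i\in S}x_{di}-x(\delta(d,S))\Big)^+.$$

All multi-leg PF constraints hold if and only if

$$\sum_{d\in D}\operatorname{ex}_d(S)\le x(\delta_C(S))\qquad\forall\,\emptyset\ne S\subseteq C.\tag{3}$$

## 3 Metric path-forcing constraints

### 3.1 A complete description

**Definition 1.** A *forcing inequality* is an inequality

$$\sum_{d\in D}\sum_{i\in C}\pi_{di}x_{di}\le\sum_{e\in E_C}\ell_ex_e\tag{4}$$

with $\ell\ge0$ and $\pi$ of arbitrary sign that is satisfied by the incidence vector of every route. We abbreviate it by $\pi x\le\ell x$.

Forcing inequalities are valid for the MDSDVRP and the MDTSP, since the vector $x$ of a solution is a sum of routes. Constraints (2) are forcing inequalities in which $\ell$ is the incidence vector of a cut.

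We call (4) a *metric PF constraint* if $\ell\ge0$ satisfies the triangle inequality and

$$\pi_{di}+\pi_{dj}\le\ell_{ij}\qquad\forall d\in D,\ \forall\{i,j\}\in E_C.\tag{5}$$

The lengths $\ell$ need not be related to the travel costs. A positive $\pi_{di}$ can be read as the radius of a ball around $i$. Balls of the same depot may not overlap, while balls of different depots may.

The corresponding extended formulation has two sets of nonnegative variables, both symmetric in $i$ and $j$. Variable $f^d_{ij}$ counts routes of depot $d$ whose first and last customers are $i$ and $j$. Variable $g^k_{ij}$ counts connections between $i$ and $j$ that are made through a third customer $k$.

$$
\begin{aligned}
\sum_{j\ne i}f^d_{ij}&=x_{di}&&\forall\{d,i\}\in E_D&&\text{(6a)}\\
\sum_{d\in D}f^d_{ij}+\sum_{k\ne i,j}\big(g^j_{ik}+g^i_{jk}-g^k_{ij}\big)&\le x_{ij}&&\forall\{i,j\}\in E_C&&\text{(6b)}
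\end{aligned}
$$

Indexing variables by depot is a standard device, and variables on triples were used for concurrent flows by Dong et al. (2015). Theorem 1 adapts the duality behind metric inequalities to show that (6) captures the whole class.

**Theorem 1.** *For $x\in\mathbb R^E_{\ge0}$, the following are equivalent.*

*(a) $x$ satisfies all forcing inequalities.*

*(b) $x$ satisfies all metric PF constraints.*

*(c) System (6) has a nonnegative solution.*

*(d) Some nonnegative combination of routes equals $x$ on $E_D$ and is at most $x$ on $E_C$.*

*System (6) has $O(pn^2+n^3)$ variables, and forcing inequalities can be separated in polynomial time.*

### 3.2 Partition constraints

Let $(T_d)_{d\in D}$ be a partition of $C$. Put $\ell_{ij}=2$ inside a class and $\ell_{ij}=1$ between classes. Put $\pi_{di}=1$ for $i\in T_d$ and $\pi_{di}=0$ otherwise. The resulting metric PF constraint is the *partition constraint*

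$$\sum_{d\in D}x(\delta(d,T_d))\le x(E_C)+\sum_{d\in D}x(E(T_d)).\tag{7}$$

The next two results show that even this simple case matters, both polyhedrally and for LP bounds. The MDTSP polytope is the convex hull of the vectors $x$ of all MDTSP solutions.

**Theorem 2.** *If $p\ge2$ and $|T_d|\ge2$ for all $d\in D$, then (7) defines a facet of the MDTSP polytope.*

**Theorem 3.** *For every $m\ge2$ there is an MDSDVRP instance with two depots, $2m$ customers, costs in $\{1,2\}$ and optimal value $4m$ that has the following properties. The LP relaxation of (1) with all multi-leg PF constraints has value at most $3m+1$. The LP relaxation of (1) with one partition constraint has value $4m$.*

## 4 Strength of multi-leg path-forcing constraints

Let $\gamma(p,n)$ be the smallest number $\gamma$ such that $\pi x\le\gamma\,\ell x$ for every forcing inequality and every $x\ge0$ that satisfies all multi-leg PF constraints. By Theorem 1, this is the factor by which the customer edges of $x$ may have to be increased before its depot edges can be joined into fractional routes. It compares inequalities and is not a ratio of objective values.

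### 4.1 Upper bounds

**Theorem 4.** *Let $x\ge0$, and let $\pi x\le\ell x$ be a forcing inequality.*

*(a) If $x$ satisfies all single-leg PF constraints, then $\pi x\le p\,\ell x$.*

*(b) If $x$ satisfies all multi-leg PF constraints, then $\pi x\le4H_n\,\ell x$.*

For one depot, part (a) says that single-leg PF constraints imply the whole class. This case is essentially the fractional multiflow theorem of Lovász (1976) and Cherkassky (1977). Part (b) uses the random partitions of Călinescu et al. (2005), analyzed over all scales as in Fakcharoenphol et al. (2004).

### 4.2 Lower bounds

Our examples use one building block. A *$d$-guard* at customer $u$ consists of two or three additional customers, called *leaves*. Each leaf is joined to $u$ and to depot $d$ by edges of value one. Guards have two leaves unless stated otherwise, and edges that are not mentioned have value zero. A guard cancels the excess of its depot, and so hides that depot from constraints (2).

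The *ruler solution* has depots $1,\dots,p$ and a path $u_0,\dots,u_N$ of customers, where $N=2^p$. All path edges have value one. A position $0<t<N$ has *level* $d$ if $t$ is an odd multiple of $2^{d-1}$, and in that case $x_{d,u_t}=2$. Positions $0$ and $N$ have level $p+1$. Customer $u_t$ carries a $d$-guard for every $d$ smaller than the level of $t$. The $1$-guards at $u_0$ and $u_N$ have three leaves.

| position $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| depot joined to $u_t$ | – | 1 | 2 | 1 | 3 | 1 | 2 | 1 | – |
| guards at $u_t$ | 1,2,3 | – | 1 | – | 1,2 | – | 1 | – | 1,2,3 |

*Table 1: The ruler solution for $p=3$.*

Each depot on its own needs as many edge traversals as the entire path provides. On any subpath, however, at most one depot has positive excess.

**Theorem 5.** *The ruler solution has $3\cdot2^p+2p+1$ customers. For suitable $q$, $Q$ and $K$, it is an integer solution of (1). It satisfies all multi-leg PF constraints, and there is a metric PF constraint for which $\pi x=p\,\ell x>0$.*

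**Corollary 1.** *For all $p\ge1$ and $n\ge2$, we have $\gamma(p,n)\ge1$ and*

$$\min\{p,\lfloor\log_2n\rfloor-3\}\le\gamma(p,n)\le\min\{p,4H_n\}.$$

*In particular, $\gamma(p,n)=p$ for $n\ge2^{p+3}$.*

Thus, measured by the number of depots, multiple legs give no worst-case improvement over a single leg. The next result limits every attempt to repair this with other forcing inequalities that have small coefficients.

**Theorem 6.** *Let $M\ge1$ and $n\ge2^{p+3}$. There is a vector $x\ge0$ that satisfies all forcing inequalities with integer coefficients of absolute value at most $M$, and a metric PF constraint for which*

$$\pi x=\frac p{4+\log_2M}\,\ell x>0.$$

*Consequently, every family of forcing inequalities with integer coefficients that implies the whole class has a coefficient of absolute value at least $2^{p-4}$.*

Guards also show that forcing inequalities do not make (1) exact. Take two customers, each carrying a three-leaf $1$-guard and a three-leaf $2$-guard. This is an integer solution of (1) by Lemma 1 in the appendix. It is half the sum of all routes $(d,v,u,v',d)$ in which $v,v'$ are leaves of the $d$-guard at $u$, so it satisfies every forcing inequality. It is not a sum of routes, because each of its two customer trees has an odd number of edges to depot 1.

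## 5 Complexity of multi-leg constraints

By Theorem 1, the full class is tractable. The results of this section show that its multi-leg subfamilies are not, if the number of depots is part of the input. Theorem 7(a) covers the situation in which the branch-and-cut algorithm of Gouveia et al. (2021) calls its exact separation routine.

**Theorem 7.** *The following problems are NP-complete.*

*(a) Given an integer solution of (1), decide whether it violates a multi-leg PF constraint.*

*(b) Given a rational solution of the LP relaxation of (1), or of the MDTSP model, decide whether it violates a multi-leg PE constraint. The same holds for multi-leg PF constraints.*

The last theorem needs no complexity assumption. Its proof uses the slack matrix of Fiorini et al. (2015).

**Theorem 8.** *Let $n\ge3$ and $p=\binom n2$. Consider the LP relaxation of (1) with unit demands and $Q=K=n$, or that of the MDTSP model. Add all multi-leg PF constraints, or all multi-leg PE constraints. Every extended formulation of the resulting polytope has at least $1.5^{\,n-2}-1$ inequalities.*

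Hence no compact formulation has exactly the strength of the multi-leg constraints, although the compact system (6) implies all of them.

## 6 Conclusions

We have described all inequalities that hold route by route and bound depot edges by a nonnegative combination of customer edges. Multi-leg PF constraints approximate this class within a factor $\Theta(\min\{p,\log n\})$, and within exactly $p$ when customers are numerous enough. Passing to the full class strengthens the relaxation and replaces an NP-hard separation problem by a linear program.

We have not run computational experiments, and the effect of metric PF constraints on benchmark instances remains to be measured. Theorem 3 shows that they can improve the LP bound by a factor approaching $4/3$ for metric costs. We do not know whether this is the largest possible improvement.

## Appendix A: Proofs

### A.1 Proofs of Section 3 (metric path-forcing constraints)

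**Proof of Theorem 1.** Condition (d) says that $x$ lies in the cone generated by the routes and the unit vectors of the customer edges. The homogeneous inequalities valid for these generators are exactly the forcing inequalities. By Farkas' lemma, (a) and (d) are equivalent.

For a metric PF constraint and a route $(d,i_1,\dots,i_k,d)$, we have $\pi_{di_1}+\pi_{di_k}\le\ell_{i_1i_k}\le\sum_{j<k}\ell_{i_ji_{j+1}}$. So metric PF constraints are forcing inequalities.

Conversely, take a forcing inequality $(\pi,\ell)$, and let $\ell'$ be the shortest-path distances in $(C,E_C)$ under $\ell$. A shortest path between distinct customers $i$ and $j$, closed through depot $d$, is a route. Hence $\pi_{di}+\pi_{dj}\le\ell'_{ij}$, and $(\pi,\ell')$ is a metric PF constraint. It implies $(\pi,\ell)$ because $\ell'\le\ell$ and $x\ge0$. Thus (a) and (b) are equivalent.

Now apply Farkas' lemma to (6), with free multipliers $-\pi$ for (6a) and multipliers $\ell\ge0$ for (6b). The column of $f^d_{ij}$ gives (5), and the column of $g^k_{ij}$ gives $\ell_{ik}+\ell_{jk}\ge\ell_{ij}$. The system is solvable exactly when $\ell x-\pi x\ge0$ for all such multipliers. Thus (b) and (c) are equivalent.

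For separation, maximize $\pi x-\ell x$ subject to (5), the triangle inequalities, $0\le\ell\le1$ and $-1\le\pi\le1$. This LP has polynomial size. By scaling, its value is positive exactly when (b) fails. □

**Proof of Theorem 2.** The zero vector represents the MDTSP solution that consists of single-customer routes. Every route also gives a solution, after adding single-customer routes for the other customers.

Suppose that $ax=a_0$ holds for all solutions that satisfy (7) with equality. The zero vector gives $a_0=0$. For distinct $i,i'\in T_d$ and $j\notin T_d$, the routes

$$(d,i,j,d),\qquad(d,i',j,d),\qquad(d,i,j,i',d),\qquad(d,i,i',d)$$

are tight. Adding the equations of the first two and subtracting that of the third gives $a_{dj}=0$. The first equation then gives $a_{ij}=-a_{di}$.

If $j\in T_{d'}$, the same argument gives $a_{ij}=-a_{d'j}$. Hence all $a_{di}$ with $d\in D$ and $i\in T_d$ have a common value $\alpha$. The fourth route gives $a_{ii'}=-2\alpha$. So $ax=0$ is a multiple of the equation of (7), and the face has dimension $|E|-1$. It is a proper face, because $(d',i,i',d')$ is not tight for $d'\ne d$. □

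**Proof of Theorem 3.** Let $D=\{1,2\}$ and $C=T_1\cup T_2$ with $|T_1|=|T_2|=m$. Take unit demands, $Q=2$ and $K=2m$. Edges between $d$ and $T_d$, and edges between $T_1$ and $T_2$, cost one. All other edges cost two, so the triangle inequality holds. Serving every customer by a single-customer route costs $4m$.

For any solution of the LP relaxation, (1a) and (1g) with $S=C$ give $x(E_D)+y(C)\ge2m$. Its cost is

$$2x(E_D)+2y(C)+\Big[x(E_C)+\sum_dx(E(T_d))-\sum_dx(\delta(d,T_d))\Big].$$

Under (7) the bracket is nonnegative. So the LP value with (7) and the optimal value both equal $4m$.

Now put $\varepsilon=1/(2m)$. Set $x_{ij}=1/m$ between $T_1$ and $T_2$, and $x_{ij}=0$ inside each class. Set $x_{di}=1-\varepsilon$ for $i\in T_d$ and $x_{di}=\varepsilon$ otherwise. Let $y=0$, $z_i=1$ for customers, and $z_d=m/2$ for depots. The cost is $m+2m(1+\varepsilon)=3m+1$.

Let $S$ have $\alpha$ customers in $T_1$ and $\beta$ in $T_2$. Then $x(E(S))=\alpha\beta/m\le\min\{\alpha,\beta\}\le\lfloor|S|/2\rfloor$, which gives (1c), (1f) and (1g). The other constraints of (1) follow from $x(\delta_D(i))=x(\delta_C(i))=1$.

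It remains to check (3). For $|S|=1$, both sides equal one. For $|S|\ge2$, depot $d$ has excess zero unless $|S\cap T_d|=1$, and then its excess is at most $1-2\varepsilon$. So the total excess is at most $2-2/m$. If it is positive, we may assume $\alpha=1$ and $\beta\ge1$. Then

$$x(\delta_C(S))=\frac{(m-\beta)+\beta(m-1)}m=1+\frac{\beta(m-2)}m\ge2-\frac2m.\qquad\square$$

### A.2 Proofs of Section 4.1 (upper bounds)

**Proof of Theorem 4.** As in the proof of Theorem 1, we may assume that $(\pi,\ell)$ is a metric PF constraint. Put $\ell_{ii}=0$, and define

$$B(i,r)=\{j\in C\mid\ell_{ij}\le r\},\qquad A_d(r)=\{i\in C\mid\pi_{di}>r\},\qquad\varphi_{di}(j)=(\pi_{di}-\ell_{ij})^+.$$

We use two consequences of (5) and the triangle inequality.

1. For fixed $d$ and $r>0$, the balls $B(i,r)$ with $i\in A_d(r)$ are disjoint.
2. For fixed $d$ and $j$, at most one customer $i$ has $\varphi_{di}(j)>0$.

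Let

$$\Phi_d(r)=\sum_{i\in A_d(r)}\big(x_{di}-x(\delta(d,B(i,r)\setminus\{i\}))\big).$$

The coefficient of $x_{dj}$ in $\int_0^\infty\Phi_d(r)\,\mathrm dr$ is $\pi_{dj}^+-\sum_{i\ne j}\varphi_{di}(j)$. The sum has at most one nonzero term, and by (5) that term is at most $(-\pi_{dj})^+$. Hence the coefficient is at least $\pi_{dj}$, and

$$\sum_{j\in C}\pi_{dj}x_{dj}\le\int_0^\infty\Phi_d(r)\,\mathrm dr.\tag{8}$$

For any sets $S_i$ with $i\in S_i\subseteq B(i,r)$, the definition of the excess gives

$$\Phi_d(r)\le\sum_{i\in A_d(r)}\operatorname{ex}_d(S_i).\tag{9}$$

(a) Fix $d$ and take $S_i=B(i,r)$. The single-leg PF constraints give $\operatorname{ex}_d(S_i)\le x(\delta_C(S_i))$. The radii $r\in(0,\pi_{di})$ for which $B(i,r)$ separates $u$ from $v$ have measure $|\varphi_{di}(u)-\varphi_{di}(v)|$. By (8) and (9),

$$\sum_j\pi_{dj}x_{dj}\le\sum_{\{u,v\}\in E_C}x_{uv}\sum_i|\varphi_{di}(u)-\varphi_{di}(v)|.$$

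If the inner sum has at most one nonzero term, it is at most $\ell_{uv}$ by the triangle inequality. Otherwise there are $i\ne i'$ for which it equals

$$\varphi_{di}(u)+\varphi_{di'}(v)=\pi_{di}+\pi_{di'}-\ell_{iu}-\ell_{i'v}\le\ell_{ii'}-\ell_{iu}-\ell_{i'v}\le\ell_{uv}.$$

So each depot contributes at most $\ell x$ to $\pi x$.

(b) Order the customers uniformly at random. For $r>0$, assign each customer $u$ to the first customer $w$ with $\ell_{uw}\le r/2$. Customers assigned to the same $w$ form a class of a partition $\mathcal P_r$. Each class has diameter at most $r$.

Let $S_i$ be the class of $i$, so that $S_i\subseteq B(i,r)$. For fixed $d$, the classes of the customers in $A_d(r)$ are distinct. By (9) and (3),

$$\sum_d\Phi_d(r)\le\sum_{S\in\mathcal P_r}\sum_d\operatorname{ex}_d(S)\le\sum_{S\in\mathcal P_r}x(\delta_C(S)).$$

Integrating, using (8), and taking expectations, we obtain

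$$\pi x\le2\sum_{\{u,v\}\in E_C}x_{uv}\int_0^\infty\Pr[\mathcal P_r\text{ separates }u\text{ and }v]\,\mathrm dr.$$

Fix $\{u,v\}$. Number the customers $w_1,\dots,w_n$ so that $a_k=\min\{\ell_{uw_k},\ell_{vw_k}\}$ is nondecreasing. Let $b_k=\max\{\ell_{uw_k},\ell_{vw_k}\}$, so $b_k-a_k\le\ell_{uv}$.

Suppose that $u$ and $v$ are separated. Among the customers $w_j$ with $a_j\le r/2$, let $w_k$ come first in the random order. Then $b_k>r/2$, as otherwise both $u$ and $v$ would be assigned to $w_k$. Moreover, $w_k$ precedes $w_1,\dots,w_{k-1}$, an event of probability $1/k$. The integral is therefore at most $\sum_k2(b_k-a_k)/k\le2H_n\ell_{uv}$. □

### A.3 Proofs of Section 4.2 (lower bounds)

The following two lemmas are also used for Theorem 7.

**Lemma 1.** *Let $x\ge0$ be integer, with binary values on $E_C$ and even degrees at all nodes. Suppose that its customer edges form a forest on $C$, that every component of this forest has a depot edge, and that $x(\delta_D(i))\le x(\delta_C(i))$ for all $i\in C$. Then $x$ extends to an integer solution of (1) for $q_i=n$, $K=n$ and $Q=n^2+2$.*

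*Proof.* Set $y=0$, and let $z$ be half the degree at each node. Then $1\le z_i\le n-1$, $x_{di}\le n-1$ and $z(D)=x(E_D)/2\le n-1$. The bounds and (1a)–(1e) follow from the assumptions. For nonempty $S\subseteq C$, the number $x(\delta(S))$ is even and positive. Thus $z(S)-x(E(S))=x(\delta(S))/2\ge1=\lceil q(S)/Q\rceil$, which gives (1f) and (1g). □

Customers that are not leaves of a guard are called *core* customers. A set is *closed* if it consists of a connected set of core customers together with all leaves of their guards.

**Lemma 2.** *Suppose that the customer edges of $x$ form a tree with unit values, and that all depot edges have values in $\{0,1,2\}$.*

*(a) If (3) is violated, then it is violated by a closed set.*

*(b) If $S$ contains all leaves of a $d$-guard, then $\operatorname{ex}_d(S)=0$.*

*Proof.* (a) The excess of $d$ in $S$ is at most its excess in a component of $S$ that contains its largest edge into $S$. The right-hand side of (3) is additive over components. So some connected set violates (3). It is not a single leaf, for which both sides equal one. Hence its core customers are connected, and each of its leaves is attached to one of them.

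Adding a missing leaf of one of these customers lowers the right-hand side by one. It lowers the left-hand side by at most one. Repeating this step gives a closed violated set.

(b) If the largest edge from $d$ into $S$ has value one, then $x(\delta(d,S))\ge2$. If it has value two, it is not an edge of the guard, so $x(\delta(d,S))\ge4$. □

**Proof of Theorem 5.** There are $2^{p-d}$ positions of level $d\le p$. The interior positions therefore carry $\sum_d(d-1)2^{p-d}=N-p-1$ guards, and the two ends carry $4p+2$ leaves. Together with the path, this gives $3N+2p+1$ customers. All degrees are even, and the other assumptions of Lemma 1 hold by construction.

A closed set consists of a subpath and its leaves. Let $d^*$ be the largest level on the subpath. Each depot $d<d^*$ has a guard in the set, and each depot $d>d^*$ has no edge into it. If $d^*=p+1$, the total excess is zero. Otherwise the subpath avoids both ends, so $x(\delta_C(S))=2$. Only $d^*$ can have positive excess, and that excess is at most two. By Lemma 2, all multi-leg PF constraints hold.

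Give $u_t$ and its leaves the position $t$. Let $\ell_{uv}$ be the absolute difference of the positions of $u$ and $v$. Let $\Delta_d(v)$ be the distance from the position of $v$ to the nearest position of level $d$. Then $\Delta_d(v)\le2^{d-1}$, with equality at positions of level greater than $d$. Define

$$\pi_{dv}=\begin{cases}2^{d-1}&\text{if }v=u_t\text{ and }t\text{ has level }d,\\ \Delta_d(v)-2^{d-1}&\text{otherwise.}\end{cases}$$

We check (5). Two customers of the first kind are at distance at least $2^d$. If $u$ is of the first kind and $v$ of the second, then $\pi_{du}+\pi_{dv}=\Delta_d(v)\le\ell_{uv}$. Coefficients of the second kind are nonpositive, which settles the remaining case.

Leaves of $d$-guards have $\pi_{dv}=0$. Each depot thus contributes $2^{p-d}\cdot2\cdot2^{d-1}=N$ to $\pi x$. Hence $\pi x=pN$, while $\ell x=N$. □

**Proof of Corollary 1.** The upper bound is Theorem 4. A route satisfies (2) with both sides equal to one when $S$ is its first customer and $D'$ is its depot. So $\gamma\ge1$.

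Let $p'=\min\{p,\lfloor\log_2n\rfloor-3\}\ge1$. The ruler solution for $p'$ has at most $2^{p'+3}\le n$ customers. Add the missing depots and customers with zero edge values, which preserves (3). To extend the inequality, give the new customers position $0$ and the new depots $\pi=0$. Theorem 5 then gives $\gamma(p,n)\ge p'$. □

**Proof of Theorem 6.** Let $x$ be the ruler solution, extended by zeros as above. We show that every forcing inequality with integer $\ell$ and $\pi\le M$ satisfies

$$\pi x\le(4+\log_2M)\,\ell x.\tag{10}$$

Multiplying the customer edges of $x$ by $4+\log_2M$ then gives the required vector, by Theorem 5. If $M<2^{p-4}$, this vector violates a forcing inequality, which proves the last claim.

Let $W$ be the total $\ell$-length of the path, and let $W'$ be the total $\ell$-length of the customer edges at leaves. For a position $t$ of level $d\le p$, write $\pi_t=\pi_{d,u_t}$. Let $L_t$ and $R_t$ be the lengths of the subpaths from $u_t$ to $u_{t-2^{d-1}}$ and to $u_{t+2^{d-1}}$, and put $\mu_t=\min\{L_t,R_t\}$. Both of these customers carry a $d$-guard.

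Call $t$ *light* if $\mu_t<M$, and *heavy* otherwise. Assign each light position to the $d$-guard on a side of length $\mu_t$. Each guard receives at most one position from each side.

*Step 1: $\pi x\le W'+2\sum_t\min\{\mu_t,M\}$.* Consider a $d$-guard at $u$ with leaf set $G$, and put $\sigma_v=\pi_{dv}-\ell_{uv}$ for $v\in G$. The routes $(d,v,u,v',d)$ give $\sigma_v+\sigma_{v'}\le0$, and hence $\sigma(G)\le0$.

- Suppose that the guard receives one position $t$. The routes $(d,u_t,\dots,u,v,d)$ give $\pi_t+\sigma_v\le\mu_t$ for all $v\in G$. Averaging, and using $\sigma(G)\le2\sigma(G)/|G|$, we get $2\pi_t+\sigma(G)\le2\mu_t$.
- Suppose that it receives two positions $t,t'$. The route $(d,u_t,\dots,u_{t'},d)$ gives $\pi_t+\pi_{t'}\le\mu_t+\mu_{t'}$. So $2\pi_t+2\pi_{t'}+\sigma(G)\le2\mu_t+2\mu_{t'}$.

For heavy positions we use $\pi_t\le M$. Since $\pi x=2\sum_t\pi_t+\sum_G\sigma(G)+W'$, the claim follows by summing.

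*Step 2: heavy positions contribute at most $2W$.* Repeatedly halve the path. Each $0<t<N$ is the midpoint of exactly one resulting subpath, whose halves have lengths $L_t$ and $R_t$. We claim that such a subpath of length $w$ has at most $(w/M-1)^+$ heavy positions in its interior. This is clear for a single edge. If the midpoint is heavy, induction gives at most $(L_t/M-1)+(R_t/M-1)+1=w/M-1$. If it is light, the shorter half has no heavy position, and the bound for the longer half suffices. So there are at most $W/M$ heavy positions, and each contributes $2M$.

*Step 3: light positions contribute at most $(2+\log_2M)W$.* Let $\psi(w)=w\log_2\min\{w,4M\}$ and $\psi(0)=0$. On nonnegative integers, $\psi$ is nonnegative. It is superadditive because $\psi(w)/w$ is nondecreasing. We claim that

$$\psi(L+R)-\psi(L)-\psi(R)\ge2L\qquad\text{if }L\le R\text{ and }L<M.$$

This is trivial for $L=0$. If $L+R>4M$, the left-hand side is at least $L\log_2(4M/L)\ge2L$. Otherwise it equals $L\log_2(1+R/L)+R\log_2(1+L/R)$. The first term is at least $L$. So is the second, since $\log_2(1+s)\ge s$ on $[0,1]$.

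Telescoping over all halvings gives $2\sum_{t\text{ light}}\mu_t\le\psi(W)\le(2+\log_2M)W$. As $\ell x=W+W'$, the three steps prove (10). □

### A.4 Proofs of Section 5 (complexity of multi-leg constraints)

The problems in Theorem 7 are in NP, since a violated constraint is a certificate.

**Proof of Theorem 7(a).** It is NP-complete to decide whether a graph $\mathcal H$ has an independent set with more than $\theta\ge1$ vertices. Create depots $a_v,b_v$ for each vertex $v$, and one further depot $d_0$.

The core tree has a center $o$, customers $o_1,\dots,o_\theta$ adjacent to $o$, and a branch $o,r_v,s_v,t_v$ for each vertex $v$. All its edges have value one. Set $x_{b_v,r_v}=1$ and $x_{a_v,s_v}=2$. Attach the following guards:

- at $s_v$, a three-leaf $b_v$-guard, and an $a_w$-guard for each neighbor $w$ of $v$;
- at $t_v$, an $a_v$-guard;
- at each $o_k$, an $a_v$-guard and a $b_v$-guard for every $v$;
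- finally, a three-leaf $d_0$-guard at every core customer whose degree is still odd.

All nodes other than $d_0$ now have even degree, and hence so does $d_0$. Lemma 1 gives an integer solution of (1).

By Lemma 2, it suffices to consider closed sets $S$. Their only nonzero excesses are the following:

- $\operatorname{ex}_{b_v}(S)=1$ if $r_v\in S$ and $S$ contains no $b_v$-guard;
- $\operatorname{ex}_{a_v}(S)=2$ if $s_v\in S$ and $S$ contains no $a_v$-guard.

If $S$ contains some $o_k$, its total excess is zero. If $S$ lies in one branch and avoids $o$, its total excess is at most two. In that case the excess is positive only if $t_v\notin S$, and then $x(\delta_C(S))=2$. So a violated closed set contains $o$ and no $o_k$.

For such a set, consider the left-hand side of (3) minus its right-hand side. The edges $\{o,o_k\}$ contribute $-\theta$. The branch of $v$, together with depots $a_v$ and $b_v$, contributes

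- $-1$ if $r_v\notin S$;
- $0$ if its last core customer in $S$ is $r_v$ or $t_v$;
- $+1$ if that customer is $s_v$ and $s_w\notin S$ for all neighbors $w$ of $v$;
- $-1$ in the remaining case.

The vertices contributing $+1$ are independent. Conversely, given an independent set $I$, end the branches of $I$ at $s_v$ and all others at $r_v$. The difference is then $|I|-\theta$. So (3) is violated exactly when $\mathcal H$ has an independent set with more than $\theta$ vertices. □

The remaining two proofs use one family of fractional points. Let $n\ge3$ and $\eta=1/(2n)$. Create one depot for each pair of customers, and join it to these two customers by edges of value $\eta$. For $h\in[-\eta,\eta]^{E_C}$, set $x_{ij}=\eta+h_{ij}$ and $z_i=1$ for all customers. Determine $y$ and the values $z_d$ from (1a) and (1b). Call the resulting point $X(h)$.

**Lemma 3.** *(a) If $h(\delta_C(i))\ge0$ for all $i\in C$, then $X(h)$ satisfies the LP relaxation of (1) with unit demands and $Q=K=n$. It also satisfies that of the MDTSP model.*

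*(b) For each nonempty $S\subseteq C$, the smallest slack of a constraint (2) for $S$ at $X(h)$ is $h(\delta_C(S))$. It is attained by a constraint with $D'=D$ that does not depend on $h$.*

*Proof.* (a) We have $x(\delta_D(i))=(n-1)\eta$ and $x(\delta(i))\le3(n-1)\eta<2$, so $0\le y_i\le1$. Also $z(D)=n-x(E_C)\le K$. Constraints (1c) and (1f) coincide, and they follow from $x(E(S))\le\eta|S|(|S|-1)$.

Constraint (1d) is equivalent to $h(\delta_C(i))\ge0$. Constraint (1e) is equivalent to $2x_{ij}\le x(\delta(i))$, which follows from $x_{ij}\le2\eta\le x(\delta_D(i))$. Constraint (1g) is equivalent to $x(\delta(S))\ge\frac1n\sum_{i\in S}x(\delta(i))$. It holds because $x(\delta_D(i))\ge x(\delta(i))/3$.

(b) The quantity $2\max_{i\in S}x_{di}-x(\delta(d,S))$ equals $\eta$ if $S$ contains exactly one of the two customers of $d$, and zero otherwise. The slack is therefore minimized by taking $D'=D$ and choosing $i(d)$ among these two customers whenever possible. It equals $x(\delta_C(S))-\eta|\delta_C(S)|=h(\delta_C(S))$. □

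**Proof of Theorem 7(b).** It is NP-complete to decide whether a graph $\mathcal H$ with $k$ vertices has a cut with more than $\theta\ge0$ edges. Let $C$ consist of its vertices and two further customers $s,t$. Put $h_e=-1$ on the edges of $\mathcal H$, and $h_{sv}=h_{tv}=k$ for each vertex $v$. Put $h_{st}=\theta-k^2$, and $h_e=0$ elsewhere.

If $S$ separates $s$ and $t$, then $h(\delta_C(S))$ equals $\theta$ minus the size of the corresponding cut in $\mathcal H$. Otherwise it is nonnegative, because each vertex on the side opposite to $s$ and $t$ contributes at least $2k-(k-1)$. In particular, all singletons have nonnegative value. Scale $h$ into $[-\eta,\eta]^{E_C}$ and apply Lemma 3. □

**Proof of Theorem 8.** We use two known facts.

- If a polytope has an extended formulation with $\rho$ inequalities, then every matrix of slacks of valid inequalities at points of the polytope is a sum of at most $\rho+1$ nonnegative rank-one matrices (Yannakakis, 1991).
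- Suppose that a matrix indexed by pairs $(A,B)$ of subsets of a $k$-element set is positive when $A\cap B=\emptyset$ and zero when $|A\cap B|=1$. Then it is not a sum of fewer than $1.5^k$ nonnegative rank-one matrices (Kaibel and Weltge, 2015).

Fix two customers $s,t$, and let $U=C\setminus\{s,t\}$. For $A\subseteq U$, define $\beta_s=1$, $\beta_t=|A|-1$, $\beta_i=-1$ for $i\in A$, and $\beta_i=0$ otherwise. Put $h^A_{ij}=-(\eta/n)\beta_i\beta_j$, which lies in $[-\eta,\eta]$. Since $\beta(C)=0$,

$$h^A(\delta_C(S))=\frac\eta n\,\beta(S)^2\ge0\qquad\forall S\subseteq C.$$

By Lemma 3, $X(h^A)$ belongs to each of the polytopes in the theorem.

For $B\subseteq U$, take the constraint of Lemma 3(b) for $S=B\cup\{s\}$. It has $D'=D$, so it is valid for each of these polytopes. Its slack at $X(h^A)$ is $(\eta/n)(1-|A\cap B|)^2$. The two facts give $\rho+1\ge1.5^{\,n-2}$. □
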